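\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}

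\begin{document}

\title{Pauli Error Estimation under Unknown and Correlated SPAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O'Donnell and Sharma showed that the error rates of an $n$-qubit Pauli channel can be learned from $\exp(O(n^{1/3}))$ unentangled experiments, provided that the state preparation and measurement (SPAM) errors are independent, depolarizing, and known. We remove all three assumptions. For unknown SPAM of per-qubit rate $\delta$ whose correlations have locality $D$, we learn the error rates to $\ell_\infty$-precision $\eps$ from $\eps^{-O(1)}e^{O(W)}\log n$ unentangled experiments, calibration included, where
\[
W=\min\bigl\{(D\delta n)^{1/3}\ln^{2/3}(1/\eps),\ (\delta n\ln(1/\eps))^{1/2}\bigr\}.
\]
Thus the exponent $n^{1/3}$ survives coherent errors and crosstalk, and $\exp(O(\sqrt n))$ experiments suffice for arbitrary correlations. In the original model, our bound replaces a factor of $\poly(n)$ by $\log n$. We also prove that $W$ is optimal up to a constant factor, in all four parameters, even for adaptive strategies that interleave many uses of the channel with single-qubit gates. The algorithm rests on a zero-free region for the generating function of the inverse noise.
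\end{abstract}

\section{Introduction}

An $n$-qubit \emph{Pauli channel} applies a random Pauli operator, drawn from a distribution $\pi$ whose values are called the \emph{Pauli error rates}. In \emph{Pauli error estimation} we have access to such a channel and want to learn $\pi$ to precision $\eps$ in $\ell_\infty$. With perfect single-qubit states and measurements, $O(\eps^{-2}\log(n/\eps))$ experiments are enough~\cite{FO21}.

A real apparatus also makes \emph{state preparation and measurement} (SPAM) errors, at some rate $\delta$ per qubit. O'Donnell and Sharma~\cite{OS25} gave a subexponential algorithm for this setting, using
\begin{equation}\label{eq:OS}
\poly(n/\eps)\cdot\exp\bigl(O((\delta n)^{1/3}\ln^{2/3}(1/\eps))\bigr)
\end{equation}
experiments for $\delta\le0.99$. Their theorem requires every qubit to suffer the same depolarizing noise, independently, with a strength known to the learner. In practice qubits differ, errors have preferred axes, and readout has crosstalk. One would like to know how much of \eqref{eq:OS} depends on the idealization.

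\subsection{Our result}

We determine the complexity of the problem, up to constants in the exponent and a factor of $\log n$, as a function of both the strength and the locality of the SPAM. The model is outlined here and defined fully in Section~\ref{sec:spam}.

\paragraph{Setup: the channel.} The channel $\cE$ draws $\bm C\sim\pi$ from $\{0,1,2,3\}^n$ and applies the Pauli operator $\sigma_{\bm C}$.\footnote{Random variables are written in bold.} Nothing is assumed about $\pi$.

\paragraph{Setup: SPAM.} When the learner requests a product state, the apparatus produces some unknown $n$-qubit state. When she requests a product measurement, it performs some unknown POVM. She may apply a layer of single-qubit Pauli gates, and she may calibrate by running an experiment with the channel left out. We describe the SPAM by two parameters.
\begin{itemize}
\item It has \emph{rate $\delta$} if it damps each weight-$k$ Pauli observable no more than depolarizing noise would, that is, by a factor of at least $(1-\delta)^k$.
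\item It is \emph{$D$-local} if each qubit's error depends on a neighborhood of at most $D$ qubits, or if the noise is built from interactions among at most $D$ qubits at a time, at any distance. Every SPAM is $n$-local.
\end{itemize}
Throughout, we write
\begin{equation}\label{eq:W}
\ell=\ln(1/\eps),\qquad W=\min\bigl\{(D\delta n)^{1/3}\ell^{2/3},\ (\delta n\ell)^{1/2}\bigr\}.
\end{equation}
All constants hidden in $O(\cdot)$ are absolute. We have not tried to make them small.

\begin{theorem}\label{thm:main}
Let $0<\eps,\gamma\le1/2$, $0<\delta\le0.99$ and $1\le D\le n$. Suppose the SPAM has rate $\delta$ and is $D$-local. There is an algorithm, given only $n,\eps,\gamma,\delta,D$, with the following properties.
\begin{itemize}
\item It runs $m=\eps^{-O(1)}\cdot\exp(O(W))\cdot\log(n/\gamma)$ nonadaptive experiments. This count includes calibration.
\item In each experiment it requests a product of the states $|0\rangle,|i\rangle,|+\rangle$, applies random single-qubit Pauli gates, uses the channel at most once, and requests a Pauli measurement of each qubit.
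\item After $\poly(n,m)$ classical operations,\footnote{We count arithmetic operations and evaluations of elementary functions.} it outputs $\tilde\pi$, with at most $4/\eps$ nonzero entries, such that $\|\tilde\pi-\pi\|_\infty\le\eps$ except with probability $\gamma$.
\end{itemize}
\end{theorem}

The model of \cite{OS25} is a special case with $D=1$. In that case neither the gates nor the calibration runs are needed (Example~\ref{ex:OS}), so Theorem~\ref{thm:main} contains \eqref{eq:OS} and improves its $\poly(n)$ to $\log n$. For $D=O(1)$ we get the same bound for a much larger class of SPAM. It includes shallow circuits of weak coherent or non-unital errors, and all-to-all two-qubit crosstalk. For $D=n$ we get $\exp(O(\sqrt n))$ experiments at fixed $\eps$, with no assumption on the correlations.

The next theorem shows that $W$ cannot be improved. Define a \emph{strategy with single-qubit control} to be an adaptively chosen sequence of experiments of the following form. The learner prepares any state, possibly entangled and possibly with a reference system. A noise channel $\cN$ acts once on the $n$ qubits. She then applies any sequence of uses of $\cE$ and single-qubit unitaries, and performs any noiseless measurement.

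\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$, $0<\delta\le0.99$ and $1\le D\le n$. There is a Pauli channel $\cN$, giving $D$-local SPAM of rate $\delta$, for which every strategy with single-qubit control that estimates $\pi(0^n)$ to within $\eps$ with probability at least $2/3$, for all $\pi$, needs at least
\[
c\cdot\eps^{-c}\cdot\exp(cW)
\]
uses of $\cE$. This holds even if $\cN$ is known. For $D=1$, the channel $\cN$ depolarizes each qubit independently with probability $\delta$.
\end{theorem}

At fixed $\delta$ and $\eps$, the optimal exponent therefore grows as $(Dn)^{1/3}$ until $D\approx\sqrt n$, and stays at $\sqrt n$ from then on. We make no claim about learners who can apply noiseless entangling gates between the SPAM and the channel.

\paragraph{Algorithm overview.} The algorithm has three stages.

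\emph{Stage 1: Data collection.} The learner picks a random product basis. In this basis she runs one experiment with the channel and many without it. The random Pauli gates turn the SPAM into additive noise on the readout (Lemma~\ref{lem:twirl}).

\emph{Stage 2: Inverting the noise.} For a candidate error $B$, there is a bounded analytic function $H$ on the right half-plane with $H(3)=\pi(B)$. It has an unbiased estimator $g(u)$, which depends on the unknown noise. We use the calibration runs to approximate $g(u)$ on a short segment near the origin.

\emph{Stage 3: Analytic continuation.} An explicit integral formula recovers $H(3)$ from the values on that segment. Branch-and-prune then finds all large error rates.

\subsection{The connection with Population Recovery, and the difficulty of correlations}

Following \cite{FO21,OS25}, we view the task as \emph{Population Recovery}~\cite{DRWY12}, the problem of learning a distribution on strings from noisy samples. The known analyses for general distributions~\cite{PSW17,DOS17,OS25} use two features of i.i.d.\ noise. The Hamming weight of a sample is a sufficient statistic, and its generating function has a closed form. Correlated noise has neither feature.

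A natural substitute is to divide each Pauli expectation by its calibrated damping factor. We show that this yields $H$ on a \emph{real} segment of length $\tau$ at cost $\exp(O(\delta n\tau))$. Continuing $H$ from such a segment costs $\exp(O(\ell/\tau))$, and balancing the two costs gives the exponent $\sqrt{\delta n\ell}$.

To do better we need a segment in the \emph{imaginary} direction. There the first-order effect of the noise is only a phase, so the cost should be quadratic in $\tau$. We justify this by treating $g$ as a partition function and showing that it has no zeros in a disc of radius $\Omega(1/D)$. It remains to compute $g$ on the new segment without a model of the noise. For this we extrapolate $\log g$ from a much shorter real segment. The logarithm is only polynomially large, so the extrapolation changes the exponent by just a constant factor.

\subsection{Prior work, and our improvements}

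The closest work is \cite{OS25}, which builds on the reduction of Flammia and O'Donnell~\cite{FO21}. For classical i.i.d.\ bit flips, the exponent $n^{1/3}\ell^{2/3}$ was shown to be optimal by Polyanskiy, Suresh and Wu~\cite{PSW17} and by De, O'Donnell and Servedio~\cite{DOS17}. These lower bounds are offered in \cite{OS25} as evidence that \eqref{eq:OS} is optimal. The case $D=1$ of Theorem~\ref{thm:lower} proves this for strategies with single-qubit control.

Flammia and Wallman~\cite{FW20} tolerate unknown SPAM, but their algorithm for general channels makes on the order of $2^n$ measurements. Faster SPAM-robust algorithms restrict the channel, for example to a sparse random support~\cite{HYF21} or a local structure~\cite{RS23}. More recently, Zhou and Gong~\cite{ZG26} learn Lindbladians under calibrated product SPAM, and Xu, Liu and Chen~\cite{XLC26} characterize which parameters of a channel are identifiable under unknown SPAM. We know of no earlier subexponential bound for general Pauli channels under correlated SPAM of constant rate per qubit.

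Several of our tools are borrowed. Twirling the readout and dividing by calibrated factors is the method of \cite{BMT22,CYZF21}. The continuation formula is of Carleman type~\cite{Aiz93}. Our two zero-freeness lemmas are versions of classical results on polymer models~\cite{KP86,Dob96} and lattice gases~\cite{GM68}, which we prove in the form we need. Extrapolating the logarithm of a zero-free polynomial is Barvinok's method~\cite{Bar16}, applied to shallow quantum circuits in \cite{BGM21}. Like the one in \cite{DOS17}, our lower bound uses a pair of distributions with matching moments. Its nodes are modeled on \v{S}palek's dual polynomial for OR~\cite{Spa08}. What is new is the use of zero-freeness to bound and to learn the inverse of correlated noise, the burst noise of Section~\ref{sec:lower}, and the resulting tight bound.

\section{Preliminaries}

\subsection{Quantum preliminaries}

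Let $\sigma_0,\dots,\sigma_3$ be $I,X,Y,Z$, and let $\sigma_C=\bigotimes_j\sigma_{C_j}$. Define $\oplus$ by $\sigma_{B\oplus C}\propto\sigma_B\sigma_C$; on bit strings, $\oplus$ denotes XOR. Let $A\star C\in\{0,1\}^n$ mark the positions $j$ at which $\sigma_{A_j}$ and $\sigma_{C_j}$ anticommute. Then $A\star(B\oplus C)=(A\star B)\oplus(A\star C)$. We write $|C|$ for the number of nonzero symbols in a string, and $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$ for $S\subseteq[n]$. The diamond norm $\|\cdot\|_\diamond$ is submultiplicative and equals $1$ on channels.

\subsection{Complex analysis}

Besides the Schwarz lemma and Cauchy's coefficient bounds, we use two standard formulas.

\begin{fact}[Poisson formula]\label{fact:poisson}
If $G$ is bounded and continuous on $\{\Re v\ge0\}$ and analytic in the interior, then $G(b)=\int_{-\infty}^{\infty}G(it)\frac{b}{\pi(b^2+t^2)}\,dt$ for $b>0$.
\end{fact}

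\begin{fact}[Hermite's formula]\label{fact:hermite}
Let $\Phi$ be analytic near the disc $|z|\le R$. Let $P$ be the polynomial of degree at most $d$ that agrees with $\Phi$ at distinct interior points $x_0,\dots,x_d$. For $|u|<R$,
\[
\Phi(u)-P(u)=\frac1{2\pi i}\oint_{|z|=R}\frac{\Phi(z)}{z-u}\prod_{j=0}^d\frac{u-x_j}{z-x_j}\,dz .
\]
\end{fact}

\subsection{Recapping \cite{FO21}}

The learner, Alice, chooses a \emph{basis} $A\in\{1,2,3\}^n$. She prepares the product $|\psi_A\rangle$ of the $+1$ eigenvectors of the operators $\sigma_{A_j}$, applies the channel, and measures each $\sigma_{A_j}$. Without SPAM she reads out $A\star\bm C$.

\begin{fact}[{\cite[Fact 17]{FO21}}]\label{fact:FO}
Fix $C$ and let $\bm A$ be uniform. The bits of $\bm A\star C$ are independent. Bit $j$ is $0$ if $C_j=0$, and otherwise it is $1$ with probability $2/3$.
\end{fact}

\emph{Individual Recovery} is the task of estimating $\pi(B)$ for one given $B$. Branch-and-prune reduces the full problem to it. We give the version we need in Section~\ref{sec:complete}.

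\section{Modeling SPAM}\label{sec:spam}

For each basis $A$, the apparatus has an arbitrary state $\rho_A$ in place of $|\psi_A\rangle$, and an arbitrary POVM $(M^A_y)_{y\in\{0,1\}^n}$ in place of the ideal measurement. These are the same in every experiment, with or without the channel, and distinct experiments are independent.

\begin{definition}
In a \emph{probe} with basis $A$, Alice prepares $\rho_A$, applies $\sigma_{\bm T}$ for a uniform $\bm T\in\{0,1,2,3\}^n$, applies $\cE$, and measures to obtain $\bm y$. Her \emph{readout} is $\bm R=\bm y\oplus(A\star\bm T)$. A \emph{blank probe} is the same experiment without $\cE$. We denote its readout by $\bm N_A$ and define
\[
\lambda_A(S)=\E[\chi_S(\bm N_A)]\qquad(S\subseteq[n]).
\]
\end{definition}

The Pauli gates are the only trusted operations. Any noise preceding them that does not depend on $\bm T$ can be absorbed into $\rho_A$.

\begin{lemma}\label{lem:twirl}
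Conditioned on the channel applying $\sigma_C$, the readout of a probe with basis $A$ is distributed as $(A\star C)\oplus\bm N_A$.
\end{lemma}
\begin{proof}
We have $\Pr[\bm R=z]=\E\tr\bigl(M^A_{z\oplus(A\star\bm T)}\,\sigma_{C\oplus\bm T}\,\rho_A\,\sigma_{C\oplus\bm T}\bigr)$. Substituting the uniform string $\bm T'=C\oplus\bm T$ turns this into $\Pr[\bm N_A=z\oplus(A\star C)]$.
\end{proof}

\begin{definition}
The SPAM has \emph{rate $\delta$} if $\lambda_A(S)\ge(1-\delta)^{|S|}$ for all $A$ and $S$. We write $r=1-\delta$ and $\beta=\ln(1/r)$. For $\delta\le0.99$ we have $\delta\le\beta\le5\delta$.
\end{definition}

For a function $\phi$ on the subsets of $J$ and for $j\in J$, let $\osc_j\phi=\max_{V\subseteq J}|\phi(V\cup\{j\})-\phi(V)|$.

\begin{definition}\label{def:local}
SPAM of rate $\delta$ is \emph{$D$-local} if, for each $A$, at least one of the following holds.
\begin{enumerate}
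\item[(a)] \emph{Bounded range.} There is a graph on $[n]$ with degrees at most $D-1$ such that the restrictions of $\bm N_A$ to $S$ and $S'$ are independent whenever $S,S'$ are disjoint and joined by no edge.
\item[(b)] \emph{Bounded weight.} We can write $-\ln\lambda_A(S)=\sum_J\phi_J(S\cap J)$, where $J$ runs over a finite family of sets of size at most $D$, and $\sum_{J\ni j}\osc_j\phi_J\le\beta$ for every $j$.
\end{enumerate}
\end{definition}

Alice is not told the graph, the functions $\phi_J$, or which case holds. Taking the complete graph shows that all SPAM of rate $\delta$ is $n$-local. Both the rate and the locality are inherited by any subset of the qubits.

\begin{example}\label{ex:OS}
Any product SPAM that flips each bit of $\bm N_A$ with probability at most $\delta/2$ has rate $\delta$ and is $1$-local. In the model of \cite{OS25}, $\lambda_A(S)=r^{|S|}$ exactly. Alice can then simulate blank probes by tossing coins. Since that noise is itself a Pauli channel, the conclusion of Lemma~\ref{lem:twirl} also holds without the gates.
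\end{example}

\begin{example}
Suppose the SPAM consists of independent Pauli errors $Q$ of weight at most $D$, occurring with probabilities $p_Q<1/2$. This is the Pauli--Lindblad model of \cite{BMKT23}, with no constraint on the geometry. Then $\lambda_A(S)$ is the product of $1-2p_Q$ over those $Q$ with $\chi_S(A\star Q)=-1$. So the SPAM has rate $\delta$ and satisfies (b) as soon as $\prod_{Q:Q_j\ne0}(1-2p_Q)\ge1-\delta$ for every $j$.
\end{example}

\begin{example}
A mixture of SPAM models of rate $\delta$ has rate $\delta$. Hence the case $D=n$ covers global fluctuations of the noise, drawn afresh in each experiment.
\end{example}

\begin{example}
Suppose that between an ideal product preparation and an ideal product measurement, the apparatus inserts circuits of arbitrary two-qubit channels, of total depth $d$. Sets of readout bits with disjoint backward light cones are independent, so (a) holds with $D=4^d$. When the errors are weak, the next proposition supplies the rate condition. It is proved in Section~\ref{sec:lemmas}.
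\end{example}

\begin{proposition}\label{prop:weak}
Let $K_D=2D(4eD)^D$. Suppose (a) holds for every $A$, and each bit of each $\bm N_A$ equals $1$ with probability at most $p\le1/(2DK_D)$. Then the SPAM has rate $K_Dp$.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} also applies to the Pauli error rates of a general channel. As in \cite[Section 6.1]{FO21}, one conjugates the channel by a further random Pauli operator.
\end{remark}

\section{Individual recovery for correlated noise}\label{sec:indiv}

In this section and the next, the SPAM has rate $\delta\le0.99$. We also take $\eps\le1/e$, so that $\ell\ge1$.

\subsection{Generating functions}

For a basis $A$, a string $Y\in\{0,1\}^n$ and $u\in\C\setminus\{-1\}$, define
\begin{equation}\label{eq:g}
g_{A,Y}(u)=\frac1{(1+u)^n}\sum_{S\subseteq[n]}\frac{u^{|S|}\chi_S(Y)}{\lambda_A(S)},\qquad w(u)=\frac{1-u}{1+u}.
\end{equation}
Fix the target $B$, and define
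\[
H(u)=\E_{\bm C\sim\pi}\left[\Bigl(\frac{1-u/3}{1+u}\Bigr)^{|\bm C\oplus B|}\right].
\]
The function $H$ is analytic and bounded by $1$ on $\{\Re u\ge0\}$, and $H(3)=\pi(B)$.

\begin{proposition}\label{prop:unbiased}
Let $\bm R$ be the readout of a probe with a uniform basis $\bm A$, and let $\bm Y=\bm R\oplus(\bm A\star B)$. Then $\E[g_{\bm A,\bm Y}(u)]=H(u)$.
\end{proposition}
\begin{proof}
Condition on $\bm A=A$ and $\bm C=C$, and put $X=A\star(C\oplus B)$. By Lemma~\ref{lem:twirl}, $\E[\chi_S(\bm Y)]=\chi_S(X)\lambda_A(S)$. So the conditional mean of $g$ is
\[
(1+u)^{-n}\prod_j\bigl(1+u(-1)^{X_j}\bigr)=w(u)^{|X|}.
\]
By Fact~\ref{fact:FO}, averaging over $A$ gives $(\frac13+\frac23w(u))^{|C\oplus B|}$. Finally, $\frac13+\frac23w(u)=\frac{1-u/3}{1+u}$.
\end{proof}

For real $u\ge0$, the sum in \eqref{eq:g} is an average, and Alice can estimate it by sampling.

\begin{lemma}\label{lem:real}
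Let $x\ge0$ and $V=\exp(2\cdot10^4\,\delta nx)$. For all $A$ and $Y$ we have $|g_{A,Y}(x)|\le V$. Moreover, from $k$ blank probes with basis $A$, one can estimate $g_{A,Y}(x)$ in time $\poly(n,k)$ with expected absolute error at most $2V/\sqrt k$.
\end{lemma}
\begin{proof}
Let $\bm S$ contain each $j$ independently with probability $x/(1+x)$. Then $g_{A,Y}(x)=\E[\chi_{\bm S}(Y)/\lambda_A(\bm S)]$. Since $r^{-2}-1\le2\cdot10^4\delta$,
\[
\E\bigl[r^{-2|\bm S|}\bigr]\le\bigl(1+x(r^{-2}-1)\bigr)^n\le V .
\]
This proves the first claim.

Let $\hat{\bm\lambda}(S)$ be the empirical mean of $\chi_S$ over the blank probes, raised to $r^{|S|}$ if it is smaller than that. Raising it only moves it closer to $\lambda_A(S)$. Hence $\E|1/\hat{\bm\lambda}(S)-1/\lambda_A(S)|\le r^{-2|S|}/\sqrt k$. Our estimate is the average of $\chi_{\bm S}(Y)/\hat{\bm\lambda}(\bm S)$ over $k$ fresh samples of $\bm S$. Replacing $\hat{\bm\lambda}$ by $\lambda_A$ changes it by at most $V/\sqrt k$ in expectation. After that replacement it is unbiased, with variance at most $V/k$.
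\end{proof}

\subsection{Continuation from a short segment}

\begin{lemma}\label{lem:carleman}
Let $0<\tau\le1$ and $2\le b\le3$, and let $\bm t$ be uniform on $[-\tau,\tau]$. There is an explicit function $\kappa$ with $|\kappa|\le e^{7\ell/\tau}$ such that
\[
\bigl|F(b)-\E[\kappa(\bm t)F(i\bm t)]\bigr|\le\eps
\]
for every $F$ that is continuous and bounded by $1$ on $\{\Re v\ge0\}$ and analytic in the interior.
\end{lemma}
\begin{proof}
For $\Re v>0$ the number $v^2+\tau^2$ is never a nonpositive real. So $\sqrt{v^2+\tau^2}$ has an analytic branch with positive real part, and this branch extends continuously to the imaginary axis. Let $\psi(v)=\sqrt{v^2+\tau^2}-v$. It tends to $0$ at infinity, so it is bounded. Also
\[
\Re\psi(it)=\sqrt{\max\{\tau^2-t^2,0\}},\qquad\psi(b)=\frac{\tau^2}{\sqrt{b^2+\tau^2}+b}\ge\frac{\tau^2}7 .
\]
Put $q(v)=\exp\bigl(7\ell\tau^{-2}(\psi(v)-\psi(b))\bigr)$. Then $q(b)=1$, and $|q(it)|\le e^{7\ell/\tau}$ for all $t$, while $|q(it)|\le\eps$ for $|t|\ge\tau$. Apply Fact~\ref{fact:poisson} to $qF$. The range $|t|\ge\tau$ contributes at most $\eps$. The rest equals $\E[\kappa(\bm t)F(i\bm t)]$ with $\kappa(t)=\frac{2\tau b}{\pi(b^2+t^2)}\,q(it)$.
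\end{proof}

\begin{theorem}\label{thm:reduce}
Let $0<\tau\le1$ and $L=\ell/\tau$. For $|t|\le\tau$, let $u(t)$ be given by one of
\[
\text{\rm(i)}\ \ u(t)=\sqrt{\tau^2-t^2},\qquad\qquad\text{\rm(ii)}\ \ u(t)=a+it\ \text{ for a fixed }a\in[0,1].
\]
Suppose that for all $A,Y,t$ we have $|g_{A,Y}(u(t))|\le e^{O(L)}$. Suppose also that this value can be estimated with expected absolute error $e^{-8L}$, using $e^{O(L)}$ blank probes with basis $A$ and time $\poly(n)e^{O(L)}$.

Then $\pi(B)$ can be estimated with expected absolute error $3\eps$, using $e^{O(L)}$ experiments and time $\poly(n)e^{O(L)}$. The experiments do not depend on $B$.
\end{theorem}
\begin{proof}
In case (i), take $F(v)=H(\sqrt{v^2+\tau^2})$ and $b=\sqrt{9-\tau^2}$. In case (ii), take $F(v)=H(a+v)$ and $b=3-a$. Either way Lemma~\ref{lem:carleman} applies, $F(b)=\pi(B)$, and $F(it)=H(u(t))$ for $|t|\le\tau$.

In one \emph{trial}, Alice draws $\bm t$ and $\bm A$, and makes one probe and $e^{O(L)}$ blank probes with basis $\bm A$. Let $\bm G=\kappa(\bm t)\,g_{\bm A,\bm Y}(u(\bm t))$. By Proposition~\ref{prop:unbiased} and Lemma~\ref{lem:carleman}, $|\E\bm G-\pi(B)|\le\eps$. She can compute $\bm G$ with expected error at most $e^{7L}e^{-8L}\le\eps$. Since $|\bm G|\le e^{O(L)}$, the average of $e^{O(L)}$ independent copies of $\bm G$ differs from $\E\bm G$ by at most $\eps$ in expectation. She outputs the real part of the average of her computed values.
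\end{proof}

This already handles arbitrary correlations.

\begin{corollary}\label{cor:general}
For any SPAM of rate $\delta$, the conclusion of Theorem~\ref{thm:reduce} holds with $L=\max\{\ell,\sqrt{\delta n\ell}\}$.
\end{corollary}
\begin{proof}
Use case (i) with $\tau=\min\{1,\sqrt{\ell/(\delta n)}\}$. Then $u(t)\in[0,\tau]$ and $\delta n\tau\le L$, so Lemma~\ref{lem:real} gives both hypotheses.
\end{proof}

\section{Bounding and learning the inverse of local noise}\label{sec:local}

We now verify the hypotheses of Theorem~\ref{thm:reduce} on a vertical segment when the SPAM is $D$-local. We fix $A$ and $Y$ and drop them from the subscripts.

\subsection{Statement of the main bound}

Let $R_0=e^{-12}/D$.

\begin{theorem}\label{thm:phi}
If the SPAM has rate $\delta$ and is $D$-local, then on the disc $|u|\le R_0$ we can write
\[
g(u)=w(u)^{|Y|}\,e^{\Phi(u)},
\]
where $\Phi$ is analytic near the disc, is real for real $u$, vanishes at $0$, and satisfies $|\Phi|\le\delta n/D$. Consequently, for $|u|\le R_0/2$,
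\begin{equation}\label{eq:rephi}
|\Re\Phi(u)|\le e^{12}\,\delta n\,|\Re u|+2e^{24}\,D\delta n\,|u|^2 .
\end{equation}
\end{theorem}

\subsection{Key lemmas}\label{sec:lemmas}

There is one lemma for each case of Definition~\ref{def:local}. In the first, $\Gamma$ always denotes a connected set of vertices.

\begin{lemma}\label{lem:range}
Fix a graph on $[n]$ with degrees at most $D-1$. Let $h:2^{[n]}\to\C$ satisfy $h(\emptyset)=1$, and $h(S\cup S')=h(S)h(S')$ whenever $S,S'$ are disjoint and joined by no edge. Suppose that
\[
\sum_{\Gamma\ni j}2^{|\Gamma|}|h(\Gamma)|\le\alpha\le\frac1{2D}\qquad\text{for every }j .
\]
Then $Z_U=\sum_{S\subseteq U}h(S)$ is nonzero for all $U$, and $|Z_U/Z_{U\setminus j}-1|\le\alpha$ for all $j\in U$.
\end{lemma}
\begin{proof}
We use induction on $|U|$, starting from $Z_\emptyset=1$. Let $\bar\Gamma$ consist of $\Gamma$ and its neighbors. Sorting the sets $S\ni j$ by the component containing $j$ gives
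\[
Z_U=Z_{U\setminus j}+\sum_{j\in\Gamma\subseteq U}h(\Gamma)\,Z_{U\setminus\bar\Gamma}.
\]
The set $U\setminus\bar\Gamma$ arises from $U\setminus j$ by at most $D|\Gamma|$ deletions. By induction, and since $(1-\alpha)^D\ge1/2$,
\[
|Z_{U\setminus\bar\Gamma}|\le(1-\alpha)^{-D|\Gamma|}|Z_{U\setminus j}|\le2^{|\Gamma|}|Z_{U\setminus j}|.
\]
Dividing the first display by $Z_{U\setminus j}$ proves the bound on the ratio. As $\alpha<1$, we get $Z_U\ne0$.
\end{proof}

To apply the lemma we use a standard count. The number of connected $k$-sets containing a given vertex is at most the number of $k$-vertex rooted subtrees of the $D$-ary tree, which is $\frac1k\binom{Dk}{k-1}\le(eD)^{k-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $h(S)=(-2)^{|S|}\Pr[\bm N_A\text{ is all $1$s on }S]$, so that $Z_U=\lambda_A(U)$. Any $k$ vertices include $\lceil k/D\rceil$ pairwise nonadjacent ones, and the corresponding bits are independent. Therefore
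\[
\sum_{\Gamma\ni j}2^{|\Gamma|}|h(\Gamma)|\le\sum_{k\ge1}(4eD)^kp^{\lceil k/D\rceil}\le D\sum_{i\ge1}\bigl((4eD)^Dp\bigr)^i\le K_Dp .
\]
Lemma~\ref{lem:range} now gives $\lambda_A(U)\ge(1-K_Dp)^{|U|}$.
\end{proof}

Call a function $f$ on the subsets of a finite set $U$ \emph{admissible} if $f(S)=\sum_J\phi_J(S\cap J)$, where the $\phi_J$ are complex-valued, $|J|\le D$, and $\sum_{J\ni j}\osc_j\phi_J\le5$ for every $j$. Fixing whether an element belongs to $S$ gives an admissible function on the remaining elements. Convex combinations of admissible functions are admissible.

\begin{lemma}\label{lem:weight}
Let $f$ be admissible, and let $|z_j|\le R_0$ for $j\in U$. Then $Z=\sum_{S\subseteq U}e^{f(S)}\prod_{i\in S}z_i$ is nonzero. For each $j\in U$, the parts $Z^{\rm in}$ and $Z^{\rm out}$ of this sum with $j\in S$ and $j\notin S$ satisfy $|Z^{\rm in}|\le|Z^{\rm out}|/(4D)$.
\end{lemma}
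\begin{proof}
We use induction on $|U|$; the case $U=\emptyset$ is trivial. Fix $j$. For $t\in[0,1]$ let
\[
X(t)=\sum_{S\subseteq U\setminus j}e^{(1-t)f(S)+tf(S\cup\{j\})}\prod_{i\in S}z_i .
\]
Then $Z^{\rm out}=X(0)$ and $Z^{\rm in}=z_jX(1)$. The exponent is admissible on $U\setminus j$, so $X(t)\ne0$ by induction.

Let $X_{J,V}(t)$ be the part of the sum with $S\cap J=V$. Differentiating,
\[
X'(t)=\sum_{J\ni j}\ \sum_{V\subseteq J\setminus j}\bigl(\phi_J(V\cup\{j\})-\phi_J(V)\bigr)X_{J,V}(t).
\]
We can reach the parts $X_{J,V}$ by splitting $X$ on one element of $J\setminus j$ at a time. Each intermediate part is a constant multiple of a sum to which the induction hypothesis applies. So each round of splitting multiplies the total of the absolute values by at most $\frac{4D+1}{4D-1}$. Hence
\[
\sum_V|X_{J,V}(t)|\le\Bigl(\frac{4D+1}{4D-1}\Bigr)^D|X(t)|\le e^{2/3}|X(t)|\le2|X(t)| .
\]
It follows that $|X'|\le10|X|$, and so $|X(1)|\le e^{10}|X(0)|$. Thus $|Z^{\rm in}|\le e^{-2}|Z^{\rm out}|/D\le|Z^{\rm out}|/(4D)$. Since $Z^{\rm out}\neq0$, this also gives $Z\ne0$.
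\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
To obtain the factor $\delta$, we raise the noise to a complex power $s$. For $|u|\le R_0$, $|s|\le1/\delta$ and $0\le j\le n$, let
\[
Z_j(u,s)=\sum_{S\subseteq[j]}u^{|S|}\chi_S(Y)\lambda(S)^{-s}.
\]
We claim that these sums are nonzero and that $|Z_j/Z_{j-1}-1|\le1/(4D)$.

In case (a), let $h(S)$ be the summand. It is multiplicative as Lemma~\ref{lem:range} requires. We have $|\lambda(S)^{-s}|\le e^{\beta|S|/\delta}\le e^{5|S|}$, so
\[
\sum_{\Gamma\ni j}2^{|\Gamma|}|h(\Gamma)|\le\sum_{k\ge1}(eD)^{k-1}\bigl(2e^{-7}/D\bigr)^k\le\frac1{4D},
\]
and the claim follows. In case (b), the function $f=-s\ln\lambda$ is admissible because $|s|\beta\le5$. The claim then follows from Lemma~\ref{lem:weight} with $U=[j]$ and $z_i=u(-1)^{Y_i}$.

Using principal logarithms, set $\Psi(u,s)=\sum_{j=1}^n\Log(Z_j/Z_{j-1})$. This function is analytic in both variables, and it satisfies $e^\Psi=Z_n$ and $|\Psi|\le n/(2D)$. Define $\Phi(u)=\Psi(u,1)-\Psi(u,0)$. The function $s\mapsto\Psi(u,s)-\Psi(u,0)$ vanishes at $0$ and is bounded by $n/D$ on $|s|\le1/\delta$. The Schwarz lemma therefore gives $|\Phi(u)|\le\delta n/D$.

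Clearly $\Phi(0)=0$, and $\Phi$ is real for real $u$. The formula for $g$ holds because $Z_n(u,1)=(1+u)^ng(u)$ and $Z_n(u,0)=(1+u)^nw(u)^{|Y|}$.

Finally, write $\Phi(u)=\sum_{k\ge1}c_ku^k$. The coefficients are real, and $|c_k|\le(\delta n/D)R_0^{-k}$. The linear term has real part $c_1\Re u$. For $|u|\le R_0/2$, the other terms total at most $2(\delta n/D)|u|^2/R_0^2$ in absolute value. This is \eqref{eq:rephi}.
\end{proof}

\subsection{Extrapolating the logarithm}

\begin{proposition}\label{prop:extrap}
Suppose the SPAM has rate $\delta$ and is $D$-local. Let $\tau=(\ell/(D\delta n))^{1/3}$, and suppose $\Lambda:=R_0/\tau\ge16$. Then the hypotheses of Theorem~\ref{thm:reduce} hold in case (ii), with $a=D\tau^2$ and $L=(D\delta n)^{1/3}\ell^{2/3}$.
\end{proposition}
\begin{proof}
Note that
\[
L=\ell/\tau=D\delta n\tau^2=\delta na,\qquad a\le\tau,\qquad\tau/a=e^{12}\Lambda .
\]
Fix $u=a+it$ with $|t|\le\tau$, so that $|u|\le2\tau\le R_0/8$. Let $K_0=e^{27}$. By \eqref{eq:rephi}, $|\Re\Phi|\le K_0L$ at $u$ and throughout $[0,a]$. Also $|w(u)|^2=1-4a/|1+u|^2\le e^{-a}$. Therefore
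\begin{equation}\label{eq:gbound}
|g(u)|\le\exp\bigl(K_0L-a|Y|/2\bigr),
\end{equation}
which is the first hypothesis. It remains to estimate $g(u)$.

\emph{Step 1: Discarding heavy readouts.} If $a|Y|\ge2(K_0+8)L$, we output $0$. By \eqref{eq:gbound} the error is at most $e^{-8L}$. From now on assume $a|Y|<2(K_0+8)L$.

\emph{Step 2: Estimating $\Phi$ on $[0,a]$.} For $x\in[0,a]$ we have $w(x)\ge e^{-3x}$. Hence $g(x)\ge e^{-K_1L}$, where $K_1=7K_0+48$. Take the estimate of $g(x)$ from Lemma~\ref{lem:real} with $k$ blank probes, and raise it to $e^{-K_1L}$ if it is smaller. Take its logarithm, subtract $|Y|\ln w(x)$, and call the result $\hat{\bm\Phi}(x)$. The logarithm is $e^{K_1L}$-Lipschitz on $[e^{-K_1L},\infty)$, and $\delta nx\le L$. So
\begin{equation}\label{eq:phihat}
\E\bigl|\hat{\bm\Phi}(x)-\Phi(x)\bigr|\le e^{O(L)}/\sqrt k .
\end{equation}

\emph{Step 3: Interpolating.} Let $K_2=2K_0+26$ and $d=\lfloor K_2L/\ln\Lambda\rfloor$. Since $\Lambda\le1/\tau\le L$, we have $d\ge1$. Also $\Lambda^d\le e^{K_2L}\le\Lambda^{d+1}$. Let $P$ and $\hat{\bm P}$ be the polynomials of degree at most $d$ that interpolate $\Phi$ and $\hat{\bm\Phi}$ at the nodes $x_j=ja/d$, for $0\le j\le d$.

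We have $|u-x_j|\le2\tau$. On the circle $|z|=R_0$, both $|z-x_j|$ and $|z-u|$ are at least $R_0/2$. Moreover, $|\Phi|\le\delta n/D\le L^3\le e^{3L}$ there. Fact~\ref{fact:hermite} and the inequality $4/\Lambda\le\Lambda^{-1/2}$ give
\[
|\Phi(u)-P(u)|\le2e^{3L}(4/\Lambda)^{d+1}\le2e^{3L-K_2L/2}\le\tfrac12e^{-(K_0+8)L}.
\]
The absolute values of the Lagrange basis polynomials at $u$ sum to at most
\[
\sum_{j=0}^d\frac{(2\tau)^d}{(a/d)^d\,j!\,(d-j)!}=\frac{(4\tau d/a)^d}{d!}\le(4e^{13}\Lambda)^d\le\Lambda^{7d}\le e^{7K_2L}.
\]
By \eqref{eq:phihat}, some $k=e^{O(L)}$ therefore makes $\E|\hat{\bm P}(u)-P(u)|\le\frac12e^{-(K_0+8)L}$.

\emph{Step 4: Exponentiating.} Project $\hat{\bm P}(u)$ onto the half-plane $\{\Re z\le K_0L\}$. This half-plane contains $\Phi(u)$, so the error does not increase. Exponentiate the result and multiply by $w(u)^{|Y|}$. The exponential is $e^{K_0L}$-Lipschitz on the half-plane, and $|w(u)|\le1$. So the expected error is at most $e^{-8L}$.
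\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_1=(\delta n\ell)^{1/2}$, $W_2=(D\delta n)^{1/3}\ell^{2/3}$ and $\tau=(\ell/(D\delta n))^{1/3}$. Then $W_2=W_1\sqrt{D\tau}$. If $\tau\le R_0/16$, then $W=W_2$, and we use Proposition~\ref{prop:extrap}. Otherwise $D\tau>e^{-12}/16$, so $W_1=O(W)$, and we use Corollary~\ref{cor:general}. In both cases, $e^{O(\ell+W)}$ experiments give an estimate of $\pi(B)$ with expected error $3\eps$.

We run this procedure with $\eps/48$ in place of $\eps$, which changes $\ell$ and $W$ by constant factors. By Markov's inequality, the error is at most $\eps/4$ with probability at least $3/4$. Taking the median of $O(\log(n/(\eps\gamma)))$ repetitions lowers the failure probability to $\gamma\eps/(16n)$.

The experiments do not depend on $B$. By ignoring all but the first $j$ qubits, the same data also estimate the probability that $\bm C$ has any given prefix of length $j$. All the bounds above remain valid for fewer qubits with the same parameters.

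Now start from the empty prefix. In each of $n$ rounds, extend every surviving prefix in all four ways, and keep the extensions whose estimates are at least $\eps/2$. Abort if more than $4/\eps$ survive. Output the final survivors with their estimates.

Call a prefix \emph{relevant} if it extends by one symbol a prefix of probability at least $\eps/4$. The relevant prefixes are determined by $\pi$ alone, and there are at most $16n/\eps$ of them. Except with probability $\gamma$, all of their estimates are accurate to $\eps/4$. In that event, induction shows that only relevant prefixes are examined and that every survivor has probability at least $\eps/4$. So the algorithm does not abort, and every $B$ with $\pi(B)\ge3\eps/4$ survives. Hence $\|\tilde\pi-\pi\|_\infty\le\eps$.

The total number of experiments is $e^{O(\ell+W)}\log(n/(\eps\gamma))=\eps^{-O(1)}e^{O(W)}\log(n/\gamma)$.
\end{proof}

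\section{The lower bound}\label{sec:lower}

We construct two channels with different values of $\pi(0^n)$ that become almost identical when composed with the SPAM. Both the channels and the SPAM are built from one operation.

A \emph{hit} is the channel $\cK$ that picks a uniformly random qubit and applies a uniformly random Pauli operator to it, depolarizing it completely. Mixtures of powers of $\cK$ are Pauli channels. They commute with all Pauli channels and with all single-qubit unitaries. We write $\cI$ for the identity channel.

\subsection{Reduction to a diamond norm bound}

\begin{lemma}\label{lem:hybrid}
Let $\cN$ be a mixture of powers of $\cK$. Let $\cE,\cE'$ be Pauli channels with $\pi(0^n)-\pi'(0^n)>2\eps$ and $\|(\cE-\cE')\cN\|_\diamond\le\eta$. Then any strategy as in Theorem~\ref{thm:lower} needs $m\ge2/(3\eta)$ uses of the channel.
\end{lemma}
\begin{proof}
Let hybrid $i$ answer the first $i$ uses with $\cE'$ and the rest with $\cE$. Hybrids $i-1$ and $i$ differ only in the $i$th use. In the experiment containing that use, we may commute $\cN$ forward until it immediately precedes it. So the outputs of the two hybrids are within total variation distance $\eta/2$. A successful strategy has outputs at distance at least $1/3$ under $\cE$ and $\cE'$, and hence $m\eta/2\ge1/3$.
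\end{proof}

\subsection{Burst noise}

Fix an integer $D'\ge1$, and let $b=\lceil D'/2\rceil$ and $\mu=2\beta n/D'$. A \emph{burst} consists of a uniformly random number of hits between $0$ and $2b-1$. The SPAM consists of a Poisson number of bursts:
\[
\cB=\frac1{2b}\sum_{i=0}^{2b-1}\cK^i,\qquad\cN=\E\bigl[\cB^{\bm M}\bigr],\qquad\bm M\sim\mathrm{Poisson}(\mu).
\]

\begin{lemma}\label{lem:burst}
As preparation noise, $\cN$ has rate $\delta$ and is $D'$-local. For $D'=1$ it depolarizes each qubit independently with probability $\delta$. For every integer $q\ge1$,
\[
\|(\cK-\cI)\cB^q\|_\diamond\le\frac2{b\sqrt q}.
\]
\end{lemma}
\begin{proof}
Let $\bm J$ be the set of qubits hit in one burst. Then $|\bm J|\le D'$ and $\E|\bm J|\le D'/2$. A hit makes the corresponding readout bit uniformly random, so $\lambda_A(S)$ is the probability that no hit lands in $S$. Thus
\[
-\ln\lambda_A(S)=\sum_J\mu\Pr[\bm J=J]\cdot1[S\cap J\ne\emptyset].
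\]
The oscillations at $j$ sum to $\mu\Pr[j\in\bm J]\le\mu D'/(2n)=\beta$. This gives both condition (b) and the rate. For $D'=1$ the total number of hits is $\mathrm{Poisson}(\beta n)$, so the qubits are hit independently, each with probability $1-e^{-\beta}=\delta$.

For the last claim, let $\cV=\frac1b\sum_{i=0}^{b-1}\cK^i$. Then $\cB=\frac12(\cI+\cK^b)\cV$ and $(\cK-\cI)\cV=\frac1b(\cK^b-\cI)$. Hence
\[
(\cK-\cI)\cB^q=\frac1b\,(\cK^b-\cI)\Bigl(\frac{\cI+\cK^b}2\Bigr)^q\,\cV^{q-1}.
\]
By unimodality of the binomial coefficients, the absolute values of the coefficients of $(z-1)(\frac{1+z}2)^q$ sum to $2\binom q{\lfloor q/2\rfloor}2^{-q}\le2/\sqrt q$.
\end{proof}

\subsection{Two channels with matching moments}

\begin{lemma}\label{lem:pair}
Let $k\ge2$ and $\ell\ge72$. There are Pauli channels $\cE,\cE'$ with $\pi(0^n)-\pi'(0^n)>2\eps$ such that, for every mixture $\mathcal M$ of powers of $\cK$,
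\[
\|(\cE-\cE')\mathcal M\|_\diamond\le2\,(72ek/\ell)^k\,\|(\cK-\cI)^k\mathcal M\|_\diamond .
\]
\end{lemma}
\begin{proof}
Let $h=72/\ell\le1$. Take the nodes $x_j=hj^2$ for $1\le j<k$, together with $x_k=h/2$. Define
\[
\omega_j=\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{x_i}{x_i-x_j}.
\]
Let $\Delta$ be the signed measure with mass $1$ at $0$ and mass $-\omega_j$ at each $x_j$. By Lagrange interpolation, $\Delta$ annihilates all polynomials of degree less than $k$.

\emph{The total mass.} For $j<k$,
\[
|\omega_j|=\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\cdot\frac{1/2}{j^2-1/2}\le\frac2{j^2}.
\]
Also $|\omega_k|\le\prod_{i\ge1}(1-\frac1{2i^2})^{-1}=\frac{\pi/\sqrt2}{\sin(\pi/\sqrt2)}<3$. So $\|\Delta\|_1\le8$. Since $\Delta$ has total mass zero, we can write $\Delta/4=\nu-\nu'$ for probability measures $\nu,\nu'$ on $[0,hk^2]$.

Let $\cE_x=\exp(x(\cK-\cI))$ be the channel that applies $\mathrm{Poisson}(x)$ hits. Define $\cE=\int\cE_x\,d\nu(x)$ and $\cE'=\int\cE_x\,d\nu'(x)$.

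\emph{The diamond norm.} By Taylor's theorem, $\cE_x$ equals a polynomial in $x$ of degree less than $k$, plus
\[
(\cK-\cI)^k\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,\cE_y\,dy .
\]
The polynomial cancels in $\cE-\cE'$. The integral has diamond norm at most $(hk^2)^k/k!\le(ehk)^k$. This gives the stated inequality.

\emph{The gap.} Under $\cE_x$, the identity error has probability $(\frac14+\frac34e^{-x/n})^n=\E[e^{-\bm tx}]$, where $n\bm t\sim\mathrm{Binomial}(n,3/4)$. Thus
\[
\pi(0^n)-\pi'(0^n)=\tfrac14\E[G(\bm t)],\qquad\text{where }\ G(t)=1-\sum_j\omega_je^{-tx_j}.
\]
By partial fractions, the Laplace transform of $G$ is $\frac1s\prod_j\frac{x_j}{s+x_j}$. So $G$ is the distribution function of $\sum_j\bm\xi_j/x_j$, where the $\bm\xi_j$ are independent exponentials of mean $1$. In particular $G$ is nonnegative and nondecreasing. Since $\Pr[\bm t\ge1/2]\ge1/2$, the gap is at least $G(1/2)/8$. Relabeling the exponentials and adding further terms,
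\[
G(1/2)\ge\Pr\Bigl[2\bm\xi_0+\sum_{j\ge1}\bm\xi_j/j^2\le h/2\Bigr].
\]

Let $K=\lceil8/h\rceil$, so that $8\le K\le9/h$. Consider the independent events
\[
\bm\xi_0\le\frac1{2K^2},\qquad\bm\xi_j\le\frac{j^2}{K^2}\quad(1\le j\le K),\qquad\sum_{j>K}\frac{\bm\xi_j}{j^2}\le\frac2K .
\]
If they all occur, the sum is at most $4/K\le h/2$. The last event has probability at least $1/2$ by Markov's inequality. For the others we use $1-e^{-y}\ge y/2$ on $[0,1]$. Therefore
\[
G(1/2)\ge\frac1{8K^2}\,2^{-K}\Bigl(\frac{K!}{K^K}\Bigr)^2\ge\frac{(2e^2)^{-K}}{8K^2}\ge e^{-4K}\ge e^{-36/h}=\sqrt\eps .
\]
The gap is thus at least $\sqrt\eps/8$, which exceeds $2\eps$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eps_0=e^{-500}$.

\textbf{Case 1: $\delta n<\ell$.} Here $W\le\ell$. Take $\cN$ with $D'=1$. Let $\cE=\cI$, and let $\cE'$ apply a fixed nontrivial Pauli operator with probability $3\eps$. Lemma~\ref{lem:hybrid} with $\eta=6\eps$ gives $m\ge1/(9\eps)$, which suffices.

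\textbf{Case 2: $\delta n\ge\ell$.} Let
\[
D'=\min\bigl\{D,\lfloor\sqrt{\delta n/\ell}\rfloor\bigr\}\ge1,\qquad W'=(D'\delta n)^{1/3}\ell^{2/3}.
\]
Then $W'\ge\max\{\ell,W/2\}$, and $W'\le\sqrt{\delta n\ell}\le\delta n/D'$. Let $\cN$ be the burst noise with parameter $D'$. By Lemma~\ref{lem:burst} it has rate $\delta$ and is $D$-local.

Put $k=\lfloor W'/250\rfloor\ge2$, and take $\cE,\cE'$ from Lemma~\ref{lem:pair}. Note that $\mu\ge2W'\ge8k$. Let $q=\lfloor\mu/(2k)\rfloor\ge\mu/(4k)$. If the number of bursts is $M\ge\mu/2$, then $M\ge kq$, and Lemma~\ref{lem:burst} gives
\[
\|(\cK-\cI)^k\cB^M\|_\diamond\le\Bigl(\frac2{b\sqrt q}\Bigr)^k\le\Bigl(6\sqrt{\frac k{D'\delta n}}\Bigr)^k .
\]
Since $W'^{3/2}=\ell\sqrt{D'\delta n}$, Lemma~\ref{lem:pair} then gives
\[
\|(\cE-\cE')\cB^M\|_\diamond\le2\bigl(432e\,(k/W')^{3/2}\bigr)^k\le2e^{-k}.
\]
For smaller $M$ the norm is at most $2$, and $\Pr[\bm M<\mu/2]\le e^{-\mu/8}\le e^{-k}$ by the Chernoff bound. Hence $\|(\cE-\cE')\cN\|_\diamond\le4e^{-k}$.

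Lemma~\ref{lem:hybrid} yields $m\ge e^k/6$. As $W'\ge\ell/2+W/4$, this is at least $c\,\eps^{-c}e^{cW}$ for an absolute constant $c>0$.
\end{proof}

\begin{remark}
The burst noise satisfies case (b) of Definition~\ref{def:local}. If one restricts to case (a), Theorem~\ref{thm:lower} still matches Theorem~\ref{thm:main} for $D=O(1)$ and for $D=n$. We do not determine the optimal dependence on intermediate $D$ for that subclass.
\end{remark}

\end{document}
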